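# How Far Can You Correct Your Teacher? The Exact Approximation Threshold of Corrective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In corrective reinforcement learning, a student policy minimizes its expected cost while its trajectory distribution stays within divergence $\delta$ of a teacher's. For the forward KL-divergence, the existing guarantee is convergence to a local optimum. We determine exactly how well this problem can be solved globally. Suppose that episode costs lie in $[0,1]$, and let $V^*$ be the optimal cost. We give a polynomial-time algorithm whose student respects the budget and whose cost $V$ satisfies $V\log(V/V^*)\le\delta$, up to any prescribed accuracy. We prove that improving on this curve by a constant at any point is NP-hard, even with two actions and a uniformly random teacher. The same curve gives the exact worst-case price of using a student without memory. It also marks where the sample complexity of learning from a policy class $\Pi$ jumps from $O(\log|\Pi|)$ to $\Omega(|\Pi|)$. The curve does not depend on the horizon, the number of states, or any coverage coefficient. All results extend to the Hellinger distance and to every $\alpha$-divergence strictly between the two directions of KL.

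## 1 Introduction

Corrective reinforcement learning (RL), proposed by Nazari, Jahani, Snyder and Takáč [1], seeks the best policy among those that stay close to a policy already in use. The existing policy is the *teacher* and the new one is the *student*. A planner who revises an ordering rule, for instance, may want the largest saving that leaves daily operations recognizable. The basic question is how much of that saving an algorithm can find.

The answer depends on how closeness is measured. With the reverse KL-divergence, the problem is a convex program over occupancy measures [3]. Nazari et al. favor the forward KL-divergence in practice, because it lets the student use actions that the teacher neglects, and they also try the Hellinger distance. For both directions of KL, they show that a primal–dual policy gradient method converges to a local optimum when started near one. This leaves open how a computable student compares with the *best* student.

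The forward problem also arises elsewhere. By the chain rule, its constraint is the state-averaged constraint of trust region policy optimization [2], summed over time. It is therefore the trust-region step before the objective is linearized.

An example shows where the difficulty lies. Suppose that a fraction $v$ of the episodes begin with a task on which the teacher always pays cost $1$, and that the other episodes are free. On this task, the student could follow the teacher with probability $z$ and otherwise run an unrelated policy of cost $0$. Its expected cost is $u=vz$. Its forward KL-divergence is at most $v\log(v/u)$, however unfamiliar the second policy is. Some feasible corrections are thus complete redesigns that are used only part of the time. We show that, in the worst case, the gain from such redesigns is exactly what an efficient algorithm must give up.

This paper makes four contributions: *i*) we show that one return-weighted correction of the teacher attains the curve $v\log(v/u)=\delta$, even against students that remember their whole history; *ii*) we prove that beating this curve is NP-hard; *iii*) we show that the curve is the exact price of having no memory, and that logarithmically many bits of memory remove both the price and the hardness; and *iv*) we show that the curve can be reached from the teacher's logs for any finite policy class, while beating it can take exponentially more episodes.

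## 2 Problem Definition

We consider a finite Markov decision process (MDP) $(\mathcal X,\mathcal A,C,P,P_0)$ with costs $C\ge0$ and horizon $H$. The state records the time step, so any discount factor can be absorbed into $C$. A trajectory $\tau=(x_0,a_0,\dots,x_H)$ starts from $x_0\sim P_0$, ends at $x_H=x_{term}$, and has cost $J(\tau)=\sum_{t<H}C(x_t,a_t)$. The worst-case cost-to-go is
$$w(x_{term})=0,\qquad w(x)=\max\{C(x,a)+w(x') : a\in\mathcal A,\ P(x'|x,a)>0\}.$$
We use the following normalization throughout.

**Assumption 1 (Bounded episode cost).** $w(x)\le1$ for every state $x$.

A *policy* may randomize and may depend on the history. It is *stationary* if it depends only on the current state, as in [1]. The teacher $\pi_T$ is stationary and need not have full support. We write $\mathbb P_\pi$ for the trajectory distribution of $\pi$ and $V_\pi=\mathbb E_\pi[J]$ for its cost. The subscript $T$ refers to the teacher. In computational statements, the MDP and the teacher are given as tables of rational numbers.

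### 2.1 Distance Measure

Along a trajectory of the teacher, define the likelihood ratios
$$y_t=\frac{\pi(a_t\mid x_0,a_0,\dots,x_t)}{\pi_T(a_t|x_t)},\qquad L_t=\prod_{k<t}y_k,\qquad L=L_H=\frac{\mathbb P_\pi(\tau)}{\mathbb P_T(\tau)}.$$
Fix a rational $\alpha\in[0,1)$ and put $\beta=1/(1-\alpha)$. Let $\ell(z)=(z^\alpha-1)/\alpha$, with $\ell=\log$ when $\alpha=0$. This function is increasing and concave, and $\log z\le\ell(z)\le z-1$. Our distance is
$$D(\pi)=-\mathbb E_T[\ell(L)]\ \ge 0 .$$
This family connects the three measures considered in [1]:

- For $\alpha=0$, it is the forward KL-divergence $D_{KL}(\mathbb P_T\,\|\,\mathbb P_\pi)$.
- For $\alpha=1/2$, it is the squared Hellinger distance $\sum_\tau(\sqrt{\mathbb P_T(\tau)}-\sqrt{\mathbb P_\pi(\tau)})^2$.
- As $\alpha\uparrow1$, the quantity $D(\pi)/(1-\alpha)$ tends to the reverse KL-divergence.

### 2.2 Optimization Problems

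Fix a rational budget $\delta>0$ with $\alpha\delta<1$; for $\alpha\delta\ge1$ the constraint is vacuous. The two problems of interest are
$$V^*=\min\{V_\pi:\ \pi\text{ stationary},\ D(\pi)\le\delta\},\tag{OPT}$$
$$V^h=\min\{V_\pi:\ \pi\text{ any policy},\ D(\pi)\le\delta\}.\tag{OPT-H}$$
The minima exist by compactness, and $V^h\le V^*\le V_T$. For $\alpha=0$, (OPT) is problem (OPT-F) of [1] over all stationary policies.

For $v>0$ and $u\ge 0$, let $g(v,u)=-v\,\ell(u/v)$. When $0<u\le v$, we have $g(u,u)=0$ and
$$\partial_v g(v,u)=1-(1-\alpha)\,\ell(u/v)\ \ge\ 1.\tag{1}$$
We can therefore define the *threshold curve* by
$$\Psi(u)=\text{the unique }v\ge u\text{ with }g(v,u)=\delta,$$
and we set $\Psi(0)=\alpha\delta$ by continuity. The curve is increasing, and $\Psi(u)\le u+\delta$ by (1). We write $\bar\Psi=\min\{1,\Psi\}$.

| Distance | $v=\Psi(u)$ | $\max_u(\bar\Psi(u)-u)$ |
|---|---|---|
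| Forward KL | $v\log(v/u)=\delta$ | $1-e^{-\delta}$ |
| Squared Hellinger | $v=\frac14(\sqrt u+\sqrt{u+2\delta})^2$ | $\delta-\delta^2/4$ |
| $0<\alpha<1$ | $v-v^{1-\alpha}u^\alpha=\alpha\delta$ | $1-(1-\alpha\delta)^{1/\alpha}$ |

For example, take forward KL with $\delta=0.01$ and $V^*=0.40$. The teacher's cost can be as high as about $0.47$, whereas $\Psi(V^*)<0.41$. In the reverse KL limit the budget scales with $1-\alpha$, so the curve collapses to $\Psi(u)=u$.

### 2.3 Lagrangian Relaxation of a Surrogate Problem

Define the *saving* on a transition by
$$r(x,a,x')=w(x)-C(x,a)-w(x'),$$
and write $r_t=r(x_t,a_t,x_{t+1})$. Savings are nonnegative on all possible transitions, and $1-J=1-w(x_0)+\sum_t r_t$. We use two surrogates for the improvement over the teacher:
$$F(\pi)=\mathbb E_T[(1-J)\,\ell(L)],\qquad \Phi(\pi)=\sum_{t<H}\mathbb E_T[r_t\,\ell(L_{t+1})].$$
Both vanish at the teacher. For $\alpha=0$, they are return-weighted log-likelihoods. In Appendix A.1 we show that, when $V_T>0$ and $D(\pi)<\infty$,
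$$g(V_T,V_\pi)-D(\pi)\ \le\ F(\pi)\ \le\ \Phi(\pi)\ \le\ V_T-V_\pi .\tag{2}$$
The upper bounds are of a classical kind (see Section 6). The first inequality is what makes a global comparison possible: a feasible student with low cost must also have a high surrogate score. We therefore maximize the Lagrangian $\Phi(\pi)-\lambda D(\pi)$.

## 3 Return-Weighted Correction Algorithm

For a multiplier $\lambda>0$, set $S(x_{term})=\lambda$ and compute, backward in time,
$$G(x,a)=\sum_{x'}P(x'|x,a)\big(r(x,a,x')+S(x')\big),\qquad S(x)=\Big(\sum_a\pi_T(a|x)\,G(x,a)^\beta\Big)^{1/\beta},\tag{3}$$
$$\pi_\lambda(a|x)=\pi_T(a|x)\,\big(G(x,a)/S(x)\big)^\beta .$$
The *return-weighted correction* (RWC) algorithm bisects on $\lambda$ until the budget is nearly spent, or takes a small $\lambda$ if the budget does not bind. For forward KL, the student is simply
$$\pi_\lambda(a|x)\ \propto\ \pi_T(a|x)\,\big(\lambda+w(x)-Q_T(x,a)\big),$$
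where $Q_T$ is the teacher's expected cost-to-go.

**Theorem 1.** *Given $\varepsilon\in(0,1)$, RWC runs in time polynomial in the input size and $\log(1/\varepsilon)$. It returns a stationary student $\pi$ with*
$$D(\pi)\le\delta\qquad\text{and}\qquad V_\pi\le\min\{V_T,\Psi(V^h)\}+\varepsilon .$$
*In particular, $V_\pi\le\bar\Psi(V^*)+\varepsilon$.*

*Proof (sketch).* The stationary policy $\pi_\lambda$ maximizes the Lagrangian over all policies. With $\lambda$ tuned, its surrogate score is essentially at least that of the solution of (OPT-H). The two ends of (2) convert this comparison into a bound on the cost. Appendix A contains the full proof. ∎

## 4 Optimality of the Algorithm

For forward KL, RWC uses no action values other than the teacher's. One might expect further rounds of policy optimization to give a better guarantee. Unless P = NP, no polynomial-time method does.

**Theorem 2.** *Fix constants $0<u\le v<\bar\Psi(u)$ and $\Delta\ge\delta$ with $\alpha\Delta<\bar\Psi(u)$. It is NP-hard to distinguish between the following cases:*

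*(a) some stationary student has $D(\pi)\le\delta$ and $V_\pi\le u$;*

*(b) every stationary student with $D(\pi)\le\Delta$ has $V_\pi>v$.*

*This holds for instances with two actions, a uniformly random teacher, a constant horizon, and $V^h\le u$.*

The choice $\Delta=\delta$ is always allowed, since $\bar\Psi(u)>\alpha\delta$ for $u>0$. For forward KL every constant $\Delta$ is allowed, so the hardness persists even if the algorithm may overspend by any constant factor.

*Proof (sketch).* The student answers a long sequence of random Label Cover constraints, and the state retains one label from its previous answer. If a satisfying labeling exists, a stationary student can use that labeling to signal to itself that it has left the teacher. The teacher rarely produces this signal by accident, so the signal costs almost no divergence. If no good labeling exists, every rare signal is soon lost, while reacting to a common signal makes the student almost singular with respect to the teacher. Appendix B contains the full proof. ∎

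**Corollary 1.** *(i) For every $u\in(0,1)$, the supremum of $V^*$ over all instances with $V^h\le u$ equals $\bar\Psi(u)$.*

*(ii) Let $e^*=1-(1-\alpha\delta)^{1/\alpha}$, with $e^*=1-e^{-\delta}$ for $\alpha=0$. Problem (OPT) can be solved in polynomial time to within any constant additive error larger than $e^*$. Achieving any constant error smaller than $e^*$ is NP-hard.*

The computational threshold thus equals the price of having no memory. The next result shows that the lack of memory is the only source of hardness in tabular problems.

**Theorem 3.** *For an input of size $n$, one can compute in time $\mathrm{poly}(n,1/\varepsilon)$ a randomized student with $O(\log(n/\varepsilon))$ bits of memory such that $D(\pi)\le\delta$ and $V_\pi\le V^h+\varepsilon$.*

The memory stores a rounded likelihood ratio. Corollary 1 and Theorem 3 are proved in Appendices B.4 and B.5.

## 5 Practical RWC Algorithm

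In applications the model is often unknown, and the student must come from a restricted class. Inequality (2) holds for each policy separately, so it still applies. Let $\Pi$ be any finite class of policies that contains the teacher, and let
$$V^\Pi=\min\{V_\pi:\pi\in\Pi,\ D(\pi)\le\delta\}.$$
We observe $n$ independent teacher trajectories, with their costs and the teacher's action probabilities.

Two adjustments control the variance. First, we replace $\pi$ by the policy $\pi^\varepsilon$ that follows the teacher for the whole episode with probability $\varepsilon$, and follows $\pi$ otherwise. Second, we clip its likelihood ratio at $M=\varepsilon^{-\beta}$. This gives the score
$$c_\pi(\tau)=\ell\big(\min\{M,\ \varepsilon+(1-\varepsilon)L(\tau)\}\big).$$
Practical RWC returns $\hat\pi^\varepsilon$, where $\hat\pi$ solves
$$\max_{\pi\in\Pi}\ \frac1n\sum_{j=1}^n(1-J(\tau_j))\,c_\pi(\tau_j)\qquad\text{s.t.}\quad -\frac1n\sum_{j=1}^n c_\pi(\tau_j)\le\delta+2\varepsilon .\tag{4}$$

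**Theorem 4.** *(i) Let $\varepsilon,p\in(0,1)$ and $b=\ell(M)-\ell(\varepsilon)$. If $n\ge \frac{b^2}{2\varepsilon^2}\log\frac{4|\Pi|}{p}$, then with probability at least $1-p$,*
$$D(\hat\pi^\varepsilon)\le\delta+3\varepsilon,\qquad V_{\hat\pi^\varepsilon}\le\min\{V_T,\Psi(V^\Pi)\}+4\varepsilon .$$

*(ii) Fix $0<u\le v<\bar\Psi(u)$. Any learner that attains expected cost at most $v$ whenever $V^\Pi\le u$ needs $\Omega(|\Pi|)$ episodes in the worst case. This holds even if it interacts freely with the environment, may return any policy, and ignores the budget.*

For forward KL, $b=2\log(1/\varepsilon)$, so the sample size is that of supervised learning up to logarithmic factors. It involves neither the horizon nor a bound on the importance weights. The theorem counts samples only; the cost of solving (4) depends on the class. The proof is in Appendix C.

## 6 Related Work

The problem and the choice of distances come from Nazari et al. [1], whose guarantees are local and asymptotic. For the reverse KL-divergence between path distributions, Karabag et al. [3] give a convex program and show that stationary policies suffice. Theorem 2 shows that exact tractability (unless P = NP) and the sufficiency of stationary policies both fail for every $\alpha\in[0,1)$.

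Return-weighted imitation goes back to Dayan and Hinton [6] and Peters and Schaal [7], and we claim no novelty for the update at $\alpha=0$. Le Roux [8] observed that shifting the rewards acts as a KL penalty. Ghosh et al. [9] prove the state–action improvement bound that corresponds to the last inequality of (2) at $\alpha=0$. They also study powers of the return together with $\alpha$-divergences. Rényi control costs appear in the linearly solvable framework of Dvijotham and Todorov [11].

Closest to our positive result, Russo [10] shows that imitating successful trajectories exactly solves a trust-region problem. That problem has a linearized objective and a $\chi^2$ constraint whose radius is set by the data. We compare instead with the global optimum of the true objective under a prescribed budget, and we prove that the comparison is the best possible. Zhao et al. [12] obtain fast statistical rates for forward-KL-regularized contextual bandits under single-policy concentrability. Theorem 4 identifies what is attainable with no coverage assumption.

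Memoryless policies are known to be hard to approximate under partial observability [13], and memory is known to help with nonlinear trajectory objectives [14]. In a principal–agent problem, Bollini et al. [15] also find that Markov policies are hard to optimize while history-dependent policies are tractable. Our reduction rests on the hardness of Label Cover [4, 5]. The proof of Theorem 3 uses the standard idea of augmenting the state with a running statistic, as in risk-sensitive control [16].

## 7 Concluding Remarks

One explicit curve describes what corrective RL can guarantee in polynomial time, what it can guarantee without memory, and what it can learn from logarithmically many episodes. A return-weighted copy of the teacher reaches this curve in all three senses.

These are worst-case statements, and policy gradient methods may do better on particular problems. Our hard instances have random transitions and a horizon that grows as the target approaches the curve. The thresholds for deterministic transitions and for a given short horizon remain open, as do those for the clipped and entropy-constrained variants of [1].

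## Appendix A. Analysis of RWC

### A.1 Bounding the Surrogates

Let $\mathcal F_t$ be generated by $(x_0,a_0,\dots,x_t)$. Under the teacher, $L_t$ is a nonnegative supermartingale. For every $\mathcal F_t$-measurable $Z\ge0$ we have
$$\mathbb E_T[L_tZ]\le\mathbb E_\pi[Z],\tag{5}$$
because the left side omits only the histories that the teacher never produces. In particular, $\mathbb E_TL\le1$ and $\mathbb E_TL^\alpha\le1$.

**Lemma 1.** *If $D(\pi)<\infty$, then $F(\pi)\le\Phi(\pi)\le V_T-V_\pi$. If also $V_T>0$, then $F(\pi)\ge g(V_T,V_\pi)-D(\pi)$.*

*Proof.* By (5) and $\ell(z)\le z-1$,
$$V_T-V_\pi=\sum_t(\mathbb E_\pi r_t-\mathbb E_Tr_t)\ \ge\ \sum_t\mathbb E_T[r_t(L_{t+1}-1)]\ \ge\ \Phi(\pi).$$

Since $\ell$ is increasing and concave, $\ell(L_t)$ is a supermartingale starting at $0$. The saving $r_t$ is nonnegative and $\mathcal F_{t+1}$-measurable, so $\mathbb E_T[r_t\ell(L)]\le\mathbb E_T[r_t\ell(L_{t+1})]$. In the same way, $\mathbb E_T[(1-w(x_0))\ell(L)]\le0$. Adding these inequalities gives $F(\pi)\le\Phi(\pi)$.

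Finally, $F(\pi)=-D(\pi)-\mathbb E_T[J\ell(L)]$. Jensen's inequality for the probability measure $J\,\mathbb P_T/V_T$, followed by (5), gives
$$\mathbb E_T[J\ell(L)]\le V_T\,\ell\big(\mathbb E_T[JL]/V_T\big)\le V_T\,\ell(V_\pi/V_T)=-g(V_T,V_\pi).\qquad∎$$

**Lemma 2.** *Let $\Xi$ be either $F$ or $\Phi$. Suppose that $D(\pi')\le\delta$, $D(\pi)<\infty$, and $\Xi(\pi)\ge\max\{0,\Xi(\pi')\}-\varepsilon$. Then $V_\pi\le\min\{V_T,\Psi(V_{\pi'})\}+\varepsilon$.*

*Proof.* Put $u=V_{\pi'}$ and $v=\Psi(u)$. Lemma 1 gives $V_\pi\le V_T-\Xi(\pi)\le V_T+\varepsilon$, which settles the case $V_T\le v$.

Now let $V_T>v$. Lemma 1 shows that $g(V_T,u)$ is finite, so $u>0$ or $\alpha>0$. In either case (1) holds on $[v,V_T]$. Hence
$$\Xi(\pi')\ \ge\ g(V_T,u)-\delta\ =\ g(V_T,u)-g(v,u)\ \ge\ V_T-v .$$
It follows that $V_\pi\le V_T-\Xi(\pi)\le v+\varepsilon$. ∎

### A.2 Maximizing the Lagrangian

**Lemma 3.** *The policy $\pi_\lambda$ maximizes $\Phi-\lambda D$ over all policies with finite divergence.*

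*Proof.* First let $\alpha>0$. Up to an additive constant, $\alpha(\Phi-\lambda D)$ equals
$$\mathbb E_T\Big[\sum_t r_tL_{t+1}^\alpha+\lambda L_H^\alpha\Big].\tag{6}$$
Fix a history that ends in $x$, and let $y(a)$ be the ratio of the student's to the teacher's probability of $a$. Since $\sum_a\pi_T(a|x)y(a)\le1$, Hölder's inequality gives
$$\sum_a\pi_T(a|x)\,y(a)^\alpha G(x,a)\le\Big(\sum_a\pi_T(a|x)y(a)\Big)^{\alpha}S(x)\le S(x).$$
Equality holds for $y=(G/S)^\beta$. Therefore
$$\mathbb E_T\big[L_{t+1}^\alpha(r_t+S(x_{t+1}))\big]\le\mathbb E_T\big[L_t^\alpha S(x_t)\big].$$
Summing over $t$ bounds (6) by $\mathbb E_T[S(x_0)]$, with equality for $\pi_\lambda$.

Now let $\alpha=0$. Then $G(x_k,a_k)=\mathbb E_T[\lambda+\sum_{t\ge k}r_t\mid\mathcal F_k,a_k]$, so
$$\Phi-\lambda D=\sum_k\mathbb E_T[G(x_k,a_k)\log y_k].$$
By Gibbs' inequality, the contribution of each history is maximized by action probabilities proportional to $\pi_T(a|x)G(x,a)$. This is $\pi_\lambda$. ∎

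**Lemma 4.** *(i) $D(\pi_\lambda)\le\beta H/\lambda$.*

*(ii) Let $\pi,\pi'$ be stationary policies with the same action supports as the teacher. If $|\log\pi(a|x)-\log\pi'(a|x)|\le\eta/H$ on these supports, then $|D(\pi)-D(\pi')|\le\eta$ and $|V_\pi-V_{\pi'}|\le\eta$.*

*(iii) $|D(\pi_\lambda)-D(\pi_{\lambda'})|\le\beta H\,|\log(\lambda'/\lambda)|$.*

*Proof.* (i) Backward induction shows that $G(x,a)$ and $S(x)$ lie in $[\lambda,\lambda+w(x)]$. Hence $\log y_t\ge-\beta/\lambda$, and $D\le-\mathbb E_T\log L\le\beta H/\lambda$.

(ii) We have $L'\ge e^{-\eta}L$, and
$$\ell(e^{-\eta}L)=\ell(L)+L^\alpha\ell(e^{-\eta})\ge\ell(L)-\eta L^\alpha.\tag{7}$$
Thus $D(\pi')\le D(\pi)+\eta$. Also $V_{\pi'}\ge e^{-\eta}V_\pi\ge V_\pi-\eta$. The opposite bounds follow by symmetry.

(iii) Let $\lambda'\ge\lambda$. The recursion (3) is monotone and homogeneous, and $r\ge0$. Replacing $\lambda$ by $\lambda'$ therefore multiplies each $G$ and each $S$ by a factor in $[1,\lambda'/\lambda]$. Now apply (ii). ∎

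### A.3 Proof of Theorem 1

Set
$$\lambda_-=\frac{\varepsilon}{2\delta},\qquad\lambda_+=\frac{2\beta H}{\delta},\qquad\eta=\min\Big\{\frac\delta8,\ \frac\varepsilon2,\ \frac{\varepsilon}{6\lambda_+}\Big\}.$$
Let $\hat D(\lambda)$ be an approximation of $D(\pi_\lambda)$ with error at most $\eta/4$.

**Algorithm 1 (RWC).**

1. If $\hat D(\lambda_-)\le\delta-3\eta/2$, set $\lambda=\lambda_-$.
2. Otherwise, bisect on $[\lambda_-,\lambda_+]$ until $|\hat D(\lambda)-(\delta-2\eta)|\le\eta/2$.
3. Return a rational policy whose probabilities are within a factor $e^{\pm\eta/H}$ of those of $\pi_\lambda$.

**Running time.** In step 2 we have $D(\pi_{\lambda_-})>\delta-2\eta>D(\pi_{\lambda_+})$, by Lemma 4(i). Until the stopping rule is met, $\hat D$ reveals the sign of $D(\pi_\lambda)-(\delta-2\eta)$, so the interval always contains a root. By Lemma 4(iii), the search stops after $O(\log(2H/\varepsilon))$ steps. For a stationary policy, $\mathbb E_TL^\alpha$ or $\mathbb E_T\log L$ is computed by one further backward pass. The recursion (3) does not amplify relative errors, so polynomially many bits of precision suffice.

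**Guarantee.** In both cases, $D(\pi_\lambda)\le\delta-\eta$ and $\lambda(\delta-D(\pi_\lambda))\le\varepsilon/2$. For every policy $\pi'$ with $D(\pi')\le\delta$, Lemma 3 gives
$$\Phi(\pi_\lambda)\ge\Phi(\pi')-\lambda\big(D(\pi')-D(\pi_\lambda)\big)\ge\Phi(\pi')-\varepsilon/2 .$$
Apply this to the teacher and to a solution of (OPT-H). Lemma 2 yields $V_{\pi_\lambda}\le\min\{V_T,\Psi(V^h)\}+\varepsilon/2$. By Lemma 4(ii), step 3 adds at most $\eta$ to the divergence and to the cost. ∎

## Appendix B. Hardness and the Role of Memory

A Label Cover instance consists of a bipartite multigraph, an alphabet $[R]$, and a map $f_e:[R]\to[R]$ for each edge $e=(e^1,e^2)$. A pair of labels $(i_1,i_2)$ *satisfies* $e$ if $f_e(i_1)=i_2$. We use the following consequence of the PCP and parallel repetition theorems.

**Theorem ([4, 5]).** *There is a constant $c>0$ such that, for arbitrarily large constants $R=2^k$, it is NP-hard to distinguish instances in which some labeling of the vertices satisfies all edges (YES) from instances in which no labeling satisfies more than a fraction $R^{-c}$ of them (NO).*

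The usual statement has alphabets of sizes $7^j$ and $2^j$ and soundness $2^{-\Omega(j)}$. Duplicating left labels and adding unused right labels gives the form above with $R=8^j$.

### B.1 The Construction

Choose a rational $s$ with $\max\{v,\alpha\Delta\}<s<\bar\Psi(u)$. Since $g(s,u)<\delta$, we can choose $z\in(0,1)$ with
$$sz<u\qquad\text{and}\qquad -s\,\ell(z)<\delta.\tag{8}$$
Let $R=2^k$ be a sufficiently large constant, and let $N=\lceil R/k^2\rceil$. Below, $o(1)$ denotes a quantity that vanishes as $k\to\infty$, uniformly over instances and students.

With probability $1-s$, the episode runs along a separate chain of states at zero cost. With probability $s$, it is the following *game* of $N$ rounds. The game carries a *marker* $h_t$, starting from a dummy value $h_0$. Round $t=0,\dots,N-1$ has three steps.

1. An edge $e_t$ is drawn uniformly, independently of the past. The state is $(t,h_t,e_t)$.
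2. The agent picks $(i_1,i_2)\in[R]^2$. It *wins* the round if this pair satisfies $e_t$, and otherwise pays $1/N$.
3. A fair coin sets $h_{t+1}$ to $(e_t^1,i_1)$ or to $(e_t^2,i_2)$.

The teacher picks uniformly, so it wins each round with probability $1/R$. Under the teacher, $h_1,\dots,h_N$ are independent and have a common distribution $\mu$: a random endpoint of a random edge, with a uniform label.

To obtain two actions, let the agent enter its pair one bit at a time, through states that record $(t,h_t,e_t)$ and the bits entered so far. Stationary policies induce the same trajectory distributions in both versions, and $H=2kN$ is constant. The MDP has polynomial size and satisfies Assumption 1.

From now on, probabilities are conditional on playing the game. Write $V'$ and $D'$ for the conditional cost and divergence. Then $V_\pi=sV'$ and $D(\pi)\ge sD'$, with equality if the student copies the teacher on the zero-cost chain.

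Consider the history-dependent student that follows the teacher throughout with probability $z$, and otherwise plays a satisfying pair in every round. It has $L\ge z$ and $V'\le z$. By (8), every constructed instance has $V^h\le u$.

### B.2 Completeness

Let $\sigma$ be a labeling that satisfies all edges. Call a marker *planted* if its label is the one that $\sigma$ gives its vertex. Define a stationary student as follows.

- In round $0$, it plays the pair given by $\sigma$ with probability $1-z$, and otherwise plays uniformly.
- At a planted marker, it plays the pair given by $\sigma$ with probability $1-1/R$, and otherwise plays uniformly.
- Everywhere else, it copies the teacher.

Playing according to $\sigma$ wins the round and produces a planted marker. All rounds are therefore won with probability at least $(1-z)(1-N/R)$, so $V'\le z+o(1)$.

We have $y_0\ge z$. For $t\ge1$, we have $y_t\ge1/R$ at planted markers and $y_t=1$ elsewhere. Under the teacher, each $h_t$ with $t\ge1$ is planted with probability $1/R$. Hence
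$$\mathbb E_T\log L\ \ge\ \log z-\frac{N\log R}{R}=\log z-o(1).$$
The function $\ell\circ\exp$ is convex and increasing, so $D'\le-\ell(z)+o(1)$. By (8), case (a) holds for large $k$.

### B.3 Soundness

Consider a NO instance and a stationary student with $D(\pi)\le\Delta$. We show that it wins an $o(1)$ fraction of the rounds in expectation.

**The student overlaps with the teacher.** Since $\alpha\Delta<s$, there is a $z_0\in(0,1)$ with $\ell(z_0)=-\Delta/s$, and then $\mathbb E_T\ell(L)\ge\ell(z_0)$. If $\alpha\le1/4$, the power mean inequality gives $\mathbb E_TL^{1/4}\ge z_0^{1/4}$. If $\alpha>1/4$, Hölder's inequality and $\mathbb E_TL\le 1$ give
$$z_0^\alpha\le\mathbb E_TL^\alpha\le(\mathbb E_TL^{1/4})^{4(1-\alpha)/3}.$$
In both cases $\mathbb E_TL^{1/4}\ge\omega$, for a constant $\omega\in(0,1)$ that depends only on $\alpha,\Delta,s$.

**The student deviates at few markers.** Let
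$$\rho_t(h)=\mathbb E_T[\sqrt{y_t}\mid h_t=h]\in(0,1].$$
This is the Hellinger affinity between the student's and the teacher's distributions of round $t$ (edge, pair and coin), given the marker $h$. Because the student is stationary, $\rho_t(h_t)$ is also the conditional mean of $\sqrt{y_t}$ given all earlier rounds. Thus $\prod_t\sqrt{y_t}/\rho_t(h_t)$ has mean one under the teacher. The Cauchy–Schwarz inequality and the independence of the markers give
$$\omega^2\le\mathbb E_T\Big[\prod_t\frac{\sqrt{y_t}}{\rho_t(h_t)}\Big]\ \mathbb E_T\Big[\prod_t\rho_t(h_t)\Big]\le\exp\Big(-\sum_{t=1}^{N-1}\mathbb E_\mu[1-\rho_t]\Big).$$
For $0\le t<N$ let $B_t=\{h:1-\rho_t(h)>1/(2k^2)\}$, and let $B_N=\emptyset$. By Markov's inequality,
$$m:=\sum_{t=1}^N\mu(B_t)\le4k^2\log(1/\omega).\tag{9}$$

If $h\notin B_t$, the two distributions of round $t$ have total variation distance at most $\sqrt{1-\rho_t(h)^2}\le1/k$. Let $I_t$ be the event $h_t\in B_t$, and let $W_t$ be the event that round $t$ is won. Comparing with the teacher gives
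$$\mathbb P_\pi(I_t^c\cap W_t)\le\frac1R+\frac1k,\qquad\mathbb P_\pi(I_t^c\cap I_{t+1})\le\mu(B_{t+1})+\frac1k.\tag{10}$$

**Small sets of markers cover few edges.** Say that a set $B$ of markers *covers* $e$ if it contains $(e^1,i_1)$ and $(e^2,i_2)$ for some pair satisfying $e$. Let $\mathrm{cov}(B)$ be the fraction of edges that it covers. We claim that
$$\mathrm{cov}(B)\le\frac{2R\,\mu(B)}{k^5}+k^{10}R^{-c}.\tag{11}$$

The set $B$ assigns a list of labels to each vertex. For a random edge, the two lists have expected total length $2R\mu(B)$. Hence at most a fraction $2R\mu(B)/k^5$ of the edges have a list longer than $k^5$. Now label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. Each covered edge whose two lists have length at most $k^5$ is satisfied with probability at least $k^{-10}$. In a NO instance, such edges therefore form a fraction at most $k^{10}R^{-c}$. This proves (11).

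**Winning ends the deviation.** Suppose that $I_t\cap W_t$ occurs and that $B_{t+1}$ does not cover $e_t$. Then at least one of the two candidates for $h_{t+1}$ lies outside $B_{t+1}$, so $I_{t+1}$ fails with probability at least $1/2$. The edge $e_t$ is uniform under the student as well, which gives
$$\mathbb P_\pi(I_t\cap W_t)\le\mathrm{cov}(B_{t+1})+2\,\mathbb P_\pi(I_t\cap I_{t+1}^c).\tag{12}$$
On any trajectory, the number of exits $I_t\cap I_{t+1}^c$ exceeds the number of entries $I_t^c\cap I_{t+1}$ by at most one. By (10),
$$\sum_{t<N}\mathbb P_\pi(I_t\cap I_{t+1}^c)\le1+m+N/k.\tag{13}$$

Combining (10)–(13), we obtain
$$\frac1N\sum_{t<N}\mathbb P_\pi(W_t)\le\frac1R+\frac3k+\frac{2(1+m)}N+\frac{2Rm}{Nk^5}+k^{10}R^{-c}.$$
Here $R=2^k$, $R/N\le k^2$, and $m=O(k^2)$ by (9). The right side is therefore $o(1)$. Hence $V_\pi\ge s(1-o(1))>v$ for large $k$, which is case (b). This proves Theorem 2. ∎

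### B.4 Proof of Corollary 1

(i) Letting $\varepsilon\to0$ in Theorem 1 gives $V^*\le\bar\Psi(u)$ whenever $V^h\le u$. Conversely, for each $v\in[u,\bar\Psi(u))$, the MDP built from any NO instance has $V^h\le u$ and $V^*>v$. No complexity assumption is used here.

(ii) Let $\zeta(x)=\ell^{-1}(-x)$, which equals $(1-\alpha x)^{1/\alpha}$, or $e^{-x}$ for $\alpha=0$. If $v=\Psi(u)>0$, then $v-u=v(1-\zeta(\delta/v))$. Since $\zeta$ is convex and $\zeta(0)=1$, this expression is nondecreasing in $v$. Thus $\bar\Psi(u)-u$ is largest at $u_0=\zeta(\delta)$, where $\Psi(u_0)=1$ and the difference is $e^*$. Theorem 1 now gives the algorithm.

For the lower bound, let $0\le e<e^*$. An algorithm with additive error $e$ would distinguish the two cases of Theorem 2 for $u=u_0$, $v=u_0+e$ and $\Delta=\delta$, because the cost of its output can be evaluated in polynomial time. ∎

### B.5 Proof of Theorem 3

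Let $V^\circ(x)$ and $Q^\circ(x,a)$ be the optimal costs-to-go of the unconstrained MDP, and let $\Gamma=Q^\circ-V^\circ\ge0$. Telescoping shows that every policy satisfies
$$V_\pi=\mathbb E[V^\circ(x_0)]+\sum_t\mathbb E_\pi[\Gamma(x_t,a_t)].\tag{14}$$

Assume $\varepsilon<1$. Let $\kappa$ be the teacher's smallest positive probability, and put $\eta=\varepsilon\min\{1,\delta\}/2$. Define the *levels* to be the integer powers of $1+\eta/H$ in $[\varepsilon e^{-\eta},\kappa^{-H}]$. There are $\mathrm{poly}(n,1/\varepsilon)$ of them. For each level $l$, fix a rational $\hat\ell(l)\in[\ell(l)-\eta,\ell(l)]$.

**A linear program.** The variables are $q(x,l,a,l')\ge0$, for nonterminal states $x$, actions $a$, and levels $l,l'$. Write
$$d(x,l)=P_0(x)\mathbf 1\{l=1\}+\sum_{\tilde x,\tilde l,a}q(\tilde x,\tilde l,a,l)\,P(x|\tilde x,a).$$
We minimize $\sum q(x,l,a,l')\,l'\,\Gamma(x,a)$ subject to
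$$\sum_{l'}q(x,l,a,l')=\pi_T(a|x)\,d(x,l),\qquad\sum_{a,l'}l'q(x,l,a,l')\le l\,d(x,l),\qquad-\sum_ld(x_{term},l)\,\hat\ell(l)\le\delta .$$

**The program has a good solution.** Take a solution of (OPT-H) and mix it with the teacher as in Section 5. The resulting policy has $L_t\in[\varepsilon,\kappa^{-H}]$ and cost at most $V^h+\varepsilon$. By concavity of $\ell$, its divergence is at most $(1-\varepsilon)\delta\le\delta-2\eta$.

Round each $y_t$ down to an integer power of $1+\eta/H$, and let $l_t$ be the product of the first $t$ rounded ratios. Then $e^{-\eta}L_t\le l_t\le L_t$. Let $q(x,l,a,l')$ be the teacher's probability that $(x_t,l_t,a_t,l_{t+1})=(x,l,a,l')$, where $t$ is the time step of $x$.

The first constraint holds because the teacher is stationary. The second holds because we rounded down, and the third follows from (7). By (5) and (14), the objective is at most $V^h+\varepsilon-\mathbb E[V^\circ(x_0)]$.

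**Every solution defines a student.** The kernel $q/d$ and the transitions $P$ define a Markov chain on states and levels. Its occupancy measure is $q$. By the first constraint, its state–action trajectory has distribution $\mathbb P_T$.

The student stores a level, initially $1$. At $(x,l)$, it picks the action and next level $(a,l')$ with probability $l'q(x,l,a,l')/(l\,d(x,l))$. These probabilities sum to at most one. With the remaining probability, it switches permanently to an unconstrained optimal policy.

The probability that the student produces a given sequence of states, actions and levels without switching equals the chain's probability multiplied by the last level. Hence $L(\tau)\ge\mathbb E[l_H\mid\tau]$, and Jensen's inequality gives $D\le-\mathbb E\,\ell(l_H)\le\delta$. After a switch, all gaps $\Gamma$ are zero. By (14), the student's cost is $\mathbb E[V^\circ(x_0)]$ plus the objective value. ∎

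## Appendix C. Analysis of Practical RWC

### C.1 Proof of Theorem 4(i)

Let $\hat F(\pi)$ be the objective in (4), and let $\hat D(\pi)$ be the left side of its constraint. Each is an average of independent variables in an interval of length $b$. By Hoeffding's inequality and a union bound, with probability at least $1-p$ all $2|\Pi|$ averages are within $\varepsilon$ of their means. We work on this event.

The likelihood ratio of $\pi^\varepsilon$ is $L'=\varepsilon+(1-\varepsilon)L$. By concavity,
$$0\le\ell(L')-c_\pi\le M^{\alpha-1}L'=\varepsilon L'.$$
Since $\mathbb E_TL'\le1$, every $\pi\in\Pi$ satisfies
$$F(\pi^\varepsilon)-2\varepsilon\le\hat F(\pi)\le F(\pi^\varepsilon)+\varepsilon,\qquad D(\pi^\varepsilon)-\varepsilon\le\hat D(\pi)\le D(\pi^\varepsilon)+2\varepsilon .$$
In particular, $D(\hat\pi^\varepsilon)\le\delta+3\varepsilon$.

Now let $\pi\in\Pi$ have $D(\pi)\le\delta$. Concavity gives $\ell(L')\ge(1-\varepsilon)\ell(L)$, and $F(\pi)\le1$ by Lemma 1. Hence $D(\pi^\varepsilon)\le\delta$ and $F(\pi^\varepsilon)\ge F(\pi)-\varepsilon$. The policy $\pi$ is thus feasible in (4), and
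$$F(\hat\pi^\varepsilon)\ge\hat F(\hat\pi)-\varepsilon\ge\hat F(\pi)-\varepsilon\ge F(\pi)-4\varepsilon .$$
Apply this to the teacher and to a policy attaining $V^\Pi$, and use Lemma 2 with $\Xi=F$. ∎

### C.2 Proof of Theorem 4(ii)

Choose $s\in(v,\bar\Psi(u))$ and $z$ as in (8). With probability $1-s$, the episode has zero cost. With probability $s$, it consists of one choice among $K$ actions. One hidden, uniformly random action costs $0$, and the others cost $1$. The teacher is uniform.

Let $\Pi$ consist of the teacher and policies $\pi_1,\dots,\pi_K$. At the decision state, $\pi_i$ plays action $i$ with probability $1-z$ and otherwise copies the teacher; elsewhere it copies the teacher. By (8), $V^\Pi\le u$ for every choice of the hidden action.

Fix the learner's internal randomness and the initial states of its episodes. Until it tries the hidden action, its observations do not depend on which action is hidden. Its $n$ training actions and one draw from its final policy therefore include the hidden action with probability at most $(n+1)/K$. Its expected cost is at least $s(1-(n+1)/K)$. For this to be at most $v$, it needs $n\ge(1-v/s)K-1=\Omega(|\Pi|)$ episodes. ∎
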